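# Tight Communication Bounds for Metric-Private Summation With a Bit Shuffler

Claude

*Autonomous unpublished manuscript*

## Abstract

Athanasiou, Chatzikokolakis and Palamidessi introduced metric privacy in the shuffle model. In their setting, $n$ users hold integers in $\{0,\dots,k\}$, run the same randomizer, and each send exactly $m$ bits to a shuffler that permutes individual bits. Privacy must hold for every pair of datasets, with a $\delta$ that does not grow with their distance.

We determine the optimal mean squared error for summation in this setting, up to factors depending only on $\varepsilon>0$ and $\delta<1$. It is $\Theta(nk^2/m^2)$ for $m<k$, and $\Theta(1+n(h+1)e^{-\varepsilon h/2})$ for $m=k+h\ge k$. For fixed $\varepsilon$ and $\delta$, coming within any fixed factor above the error of the central geometric mechanism therefore takes
$$m=k+\tfrac{2}{\varepsilon}(\ln n+\ln\ln n)+O(1)$$
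bits per user. The lower bound allows any analyst and any $\delta<1$, while the matching mechanism has $\delta=0$.

The lower bound also shows that the guarantees stated for RR-Shuffle and, when $\varepsilon<1/\sqrt2$, for SGDL-Shuffle fail for large $n$ under this definition.

**Keywords:** Metric Privacy, Shuffle Model, Lower Bounds, Communication Cost, Geometric Mechanism

## 1 Introduction

Differential privacy (DP) can be enforced by a trusted curator or by the users themselves. The first option gives accurate answers, and the second requires less trust. The shuffle model [4, 6, 7] lies between the two: users add a little noise, and a shuffler hides who sent what.

Metric privacy [5] adapts DP to domains with a distance, so that close secrets are better protected than distant ones. Athanasiou et al. [1] combined it with a shuffler and proposed three mechanisms for integer summation: RR-Shuffle, Geo-Shuffle and SGDL-Shuffle. Two choices characterize their work.

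The first is a *primitive shuffler*. It only permutes bits, and all users send equally many so that traffic volume reveals nothing. Values are encoded in unary, with $k$ bits in RR-Shuffle and $k+2c$ bits in the other two mechanisms, where $c$ is a padding. A formal trade-off between privacy and communication is left as future work.

The second is a *strong form of approximate metric privacy*, in which one value of $\delta$ serves for all distances.

These choices interact. Suppose that every user holds 1. Privacy requires the output to look, with probability about $e^{-\varepsilon n}$, as if every user held 0. If the answer is accurate, users rarely deviate from their true value, so this event can only be likely enough if their deviations are long. Long deviations need padding. We determine how much.

### 1.1 Contributions

All results concern the model of Section 2, and asymptotic constants depend on $\varepsilon$ and $\delta$.

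- We prove an error lower bound for every $m$-bit mechanism. It assumes neither a unary encoding nor a linear analyst (Section 3).
- We propose *Edge-Shuffle*, which has fixed-length reports and pure metric privacy. With logarithmic padding, its error approaches that of the central geometric mechanism (Section 4).
- We obtain the optimal error for all $n\ge2$, $k$ and $m$ up to a constant factor, and the communication needed for near-central error up to an additive constant (Section 5).
- For $\delta>0$ and large $n$, we show that if privacy is required only up to distance $D$, with $3\le D\le n$, constant error takes $k+\frac2\varepsilon(\ln D+\ln\ln D)+O(1)$ bits (Section 6).
- We derive limits on the three mechanisms of [1] (Section 7).

### 1.2 Background and Related Work

For standard approximate DP, Cheu et al. [6] showed that one bit per user suffices to count with error independent of $n$. Balle et al. [3] and Ghazi et al. [10] obtained near-central error by dividing the geometric noise into negative binomial shares, following Goryczka and Xiong [12]. These works protect neighboring datasets, and the usual passage to distant datasets inflates $\delta$. Imola et al. [13] proved an amplification theorem for metric privacy under the earth mover's distance, but did not study the communication of summation.

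The closest results concern pure DP counting, which is our case $k=1$, $\delta=0$. Ghazi et al. [8] gave a fixed-length mechanism with $O(\log n/\varepsilon)$ one-bit messages and absolute error $\tilde O(\varepsilon^{-3/2})$. They also proved a lower bound of $\Omega_\varepsilon(\sqrt{\log n})$ bits for arbitrary alphabets, using moment generating functions. They showed that their method gives no more, even for two symbols. For fixed-length bit mechanisms we close this gap, and our lower bound also holds for $\delta>0$.

Ghazi, Kumar and Manurangsi [9] reached near-central error under pure DP with $O(\log n/\varepsilon)$ messages in expectation, but unboundedly many in the worst case. They asked for a worst-case bound of the same order. They suggested truncating the negative binomial shares, and noted that they could not analyze the resulting convolutions. Edge-Shuffle uses such a truncation, and answers their question for $25\ln n/\sqrt n\le\varepsilon\le1$ and large $n$.

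The use of a rare second mode to obtain pure privacy comes from [8, 9], and our inequality (2) is modeled on [9, Lemma 10]. Lower-bounding the error by a conditional variance under independent inputs follows Balle et al. [2].

### 1.3 Plan of the Paper

Section 2 fixes the model. Sections 3 and 4 present the lower bound and the mechanism, and Section 5 combines them. Section 6 treats a bounded privacy radius, Section 7 returns to the mechanisms of [1], and Section 8 concludes. The longer proofs are in the appendices.

## 2 Preliminaries and Definitions

### 2.1 Metric Privacy

A dataset is a vector $X\in\{0,\dots,k\}^n$, with $n\ge2$ and $k\ge1$. We write $|X|=\sum_i x_i$ and $d_X(X,X')=\sum_i|x_i-x_i'|$.

**Definition 1** ([1, Definition 4]). *A mechanism $M$ is $(\varepsilon,\delta)$-$d_X$-private if, for all $X,X'$ and all sets $O$,*
$$\mathbb P[M(X)\in O]\le e^{\varepsilon\, d_X(X,X')}\,\mathbb P[M(X')\in O]+\delta .$$

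We say that $M$ is private *within radius $D$* if this inequality holds whenever $d_X(X,X')\le D$. Privacy is *pure* if $\delta=0$. In that case it suffices to check datasets at distance 1.

Geometric noise with parameter $\varepsilon$ has $\mathbb P[N=j]\propto e^{-\varepsilon|j|}$ on $\mathbb Z$. We put $q=e^{-\varepsilon}$ and denote its variance by $V=2q/(1-q)^2$. This is the error of the central geometric mechanism [11].

### 2.2 The Shuffle Model

An *$m$-bit mechanism* consists of a Local Randomizer, a shuffler and an analyst. Every user runs the same randomizer $R$, with independent private coins, and outputs exactly $m\ge1$ bits. The shuffler permutes all $nm$ bits uniformly. The analyst, who is the adversary, sees the result. As in the main setting of [1], the shuffler and the users are honest.

Given its number of ones, the shuffled string is uniformly distributed. We therefore identify $R(x)$ with its number of ones, in $\{0,\dots,m\}$, and the analyst's view with
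$$T(X)=\sum_i R(x_i).$$
Privacy refers to $T(X)$. The analyst may apply any function $A$, which by Jensen's inequality can be taken deterministic. The *error* is
$$\mathcal E=\max_X\ \mathbb E\big[(A(T(X))-|X|)^2\big].$$

Throughout, $\varepsilon>0$ and $0\le\delta<1$. The letter $C$ denotes positive constants that depend only on $\varepsilon$ and $\delta$, and may change between occurrences.

## 3 A Lower Bound for the Primitive Shuffler

**Theorem 3.1.** *There is $\kappa=\kappa(\varepsilon,\delta)>0$ with the following property. Let $1\le D\le n$ be an integer. Every $m$-bit mechanism that is $(\varepsilon,\delta)$-private within radius $D$ satisfies:*

*(a) $\mathcal E\ge\kappa\, nk^2/m^2$, if $m<k$;*

*(b) $\mathcal E\ge\kappa\,\big(1+D(h+1)e^{-\varepsilon h/2}\big)$, if $m=k+h$ with $h\ge0$.*

For mechanisms satisfying Definition 1 we may take $D=n$.

**Main idea.** The analyst sees one of only $nm+1$ values, and must tell many sums apart. This forces each report $R(x)$ to be nearly deterministic, equal to some $f(x)$ with high probability.

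The map $f$ is injective when the error is small. Hence its range comes within $h/2$ of one end of $\{0,\dots,m\}$. Near that end, a user can deviate outwards by only about $h/2$. Deviations can also be confused with changes of input, so in the critical case their variance is $O(\mathcal E/n)$.

Bounded deviations with small variance make a collective shift very unlikely. Comparing the probability of such a shift with $e^{-\varepsilon D}$ gives (b). The proof is in Appendix A.

## 4 The Edge-Shuffle Mechanism

### 4.1 The Core Mechanism

Let $\mu=1/(e^{\varepsilon/2}-1)$. For a value $x$, let $N$ be geometric noise with parameter $\varepsilon/2$, and let
$$U=\min\{k,\max\{0,x+N\}\}.$$
Define $\varphi(0)=-\mu$, $\varphi(k)=k+\mu$, and $\varphi(u)=u$ otherwise. Geometric tails are memoryless, so
$$\varphi(U)=\mathbb E[x+N\mid U].\tag{1}$$
Thus $\varphi(U)$ has mean $x$ and variance at most $\mathbb E N^2=2\mu(\mu+1)$.

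Given an integer padding $c\ge3\mu+1$, set
$$a=2\lceil e^\varepsilon+2\rceil c^2,\qquad n'=n-a,\qquad r=\frac1{n'},\qquad p=64\mu(2\mu+1)\frac{q^c}{c}.$$
We require $n\ge2a$ and $p\le1$. Let $g$ be the negative binomial distribution conditioned on $\{0,\dots,c\}$:
$$g(j)\propto\gamma_jq^j,\qquad \gamma_0=1,\qquad \gamma_j=\frac{r(r+1)\cdots(r+j-1)}{j!}.$$
Put $B=c-\frac12-\mathbb E_{Z\sim g}Z$. Since $\mathbb EZ\le rq/(1-q)\le\mu$, we have $B\ge2\mu$.

The mechanism *Edge-Shuffle*$(\varepsilon,c,n)$ works as follows.

**Local Randomizer** (on input $x$):
- Draw $Z,Z'\sim g$ independently.
- With probability $1-p$ (*regular mode*), set $Y=x+Z-Z'$.
- Otherwise (*edge mode*), draw $U$ as above and a fair bit $\beta$. Draw a sign $\xi$ with $\mathbb P[\xi=1\mid U]=\frac12+\frac{\varphi(U)-U}{2B}$, which lies in $[\frac14,\frac34]$. Set $Y=U+\xi\,(c-\beta-Z')$.
- In both modes $Y\in[-c,k+c]$. Send $Y+c$ in unary, using $k+2c$ bits.

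**Shuffler:**
- Permute all the bits.

**Analyst:**
- Output the number of ones minus $nc$.

### 4.2 Privacy and Utility

**Theorem 4.1.** *Suppose $c\ge3\mu+1$, $n\ge2a$ and $p\le1$. Then Edge-Shuffle is $(\varepsilon,0)$-$d_X$-private and unbiased, and*
$$\mathcal E\le\frac{n}{n-a-1}\,V+256\,\mu(2\mu+1)\,n\,c\,e^{-\varepsilon c}.$$

**Main idea.** Without truncation, $n'$ shares would add up to a geometric variable, and privacy would be immediate. With truncation, the geometric recurrence still holds up to one extra term, shifted by $c$ and of weight $O(q^c/c)$. The edge mode supplies enough probability at distance $c$ to absorb this term.

If many users choose the edge mode, too few regular shares remain. In that case their bits $\beta$ add up to a binomial variable, which satisfies the same inequality. The proof is in Appendix B.

For $k=1$, $25\ln n/\sqrt n\le\varepsilon\le1$ and large $n$, the choice $c=\lceil4\ln n/\varepsilon\rceil$ meets the conditions of the theorem. It gives pure DP counting with $O(\log n/\varepsilon)$ bits in the worst case and error $O(1/\varepsilon^2)$, with absolute constants. The error is $(1+o(1))V$ if also $\varepsilon\sqrt n/\ln n\to\infty$.

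## 5 The Optimal Communication Cost

**Theorem 5.1.** *Fix $\varepsilon>0$ and $0\le\delta<1$. Uniformly in $n\ge2$ and $k,m\ge1$, the optimal error of an $(\varepsilon,\delta)$-$d_X$-private $m$-bit mechanism is*
$$\Theta\!\left(\frac{nk^2}{m^2}\right)\ \text{ if } m<k,\qquad\qquad \Theta\!\left(1+n(h+1)e^{-\varepsilon h/2}\right)\ \text{ if } m=k+h\ge k.$$
*The upper bounds are achieved with $\delta=0$.*

*Proof.* The lower bounds are Theorem 3.1 with $D=n$.

For the upper bounds, first let each user round $\varphi(U)$, at random and without bias, to one of $m+1$ equally spaced points spanning $[-\mu,k+\mu]$. The user sends the index of that point in unary. This is post-processing of a locally private report, so it is purely private. By (1), its error is at most
$$n\Big(2\mu(\mu+1)+\frac{(k+2\mu)^2}{4m^2}\Big).$$
This settles the case $m<k$, and the case $m\ge k$ when $h$ or $n$ is bounded by a constant.

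Otherwise, run Edge-Shuffle with $c=\min\{\lfloor h/2\rfloor,\lceil2\ln n/\varepsilon\rceil\}$, and fill any unused bits with zeros. The conditions of Theorem 4.1 hold once $h$ and $n$ exceed suitable constants. The error is $O(1+ncq^c)$, and $ncq^c=O(1)$ when $c=\lceil2\ln n/\varepsilon\rceil$. ∎

**Corollary 5.2.** *Fix also $\rho>0$. For large $n$, the least $m$ that permits error at most $(1+\rho)V$ is*
$$k+\frac2\varepsilon(\ln n+\ln\ln n)+O(1),$$
*where the $O(1)$ term depends only on $\varepsilon$, $\delta$ and $\rho$.*

*Proof.* By Theorem 3.1, bounded error requires $m\ge k$ and $\varepsilon h/2\ge\ln n+\ln(h+1)-O(1)$. This implies $h=\Omega(\ln n)$, and substituting back gives the lower bound.

For the upper bound, take $c=\lceil(\ln n+\ln\ln n+K)/\varepsilon\rceil$. The bound of Theorem 4.1 tends to $V+O(e^{-K})$, so a large constant $K$ suffices. ∎

Allowing a fixed $\delta>0$ thus saves only a constant number of bits. Theorem 5.1 also addresses the granularity question of [1, Section 8]. Rounding after adding noise costs no privacy, and for $m<k$ it is optimal up to a constant factor.

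## 6 A Bounded Privacy Radius

One might suspect that the padding is needed only because all $n$ users may change at once. In fact it grows steadily with the protected distance.

**Theorem 6.1.** *Fix $\varepsilon>0$ and $0<\delta<1$. There are constants $n_0,h_0$ such that, for $n\ge n_0$, $h\ge h_0$ and integers $1\le D\le n$, the optimal error of a $(k+h)$-bit mechanism that is $(\varepsilon,\delta)$-private within radius $D$ is*
$$\Theta\big(1+D\,h\,e^{-\varepsilon h/2}\big).$$

The lower bound is Theorem 3.1, and the mechanism is given in Appendix C. Arguing as in Corollary 5.2, for $3\le D\le n$ and large $n$, error $O(1)$ takes $k+\frac2\varepsilon(\ln D+\ln\ln D)+O(1)$ bits.

## 7 Consequences for Earlier Mechanisms

**RR-Shuffle.** This mechanism has $m=k$. Fix the expected number $\lambda$ of randomized bits. Then [1, Theorem 3.1] asserts $(\varepsilon,\delta)$-$d_X$-privacy with an $\varepsilon$ independent of $n$. For $nk\ge2\lambda$ the estimator is unbiased, with variance at most $2\lambda$. Our Theorem 3.1 requires error $\Omega(n)$, so the assertion fails for large $n$.

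**SGDL-Shuffle.** Here user $i$ adds integer noise $N_i$ with $\sum_i\mathbb EN_i^2=V$, and then truncates. Truncation does not increase $|N_i|$. The total variance and the absolute bias are therefore each at most $V$, and $\mathcal E\le V+V^2$.

The padding in [1] is $c=\lceil u(1-e^{-\varepsilon})/n\rceil$, where the parameter $u$ defined there satisfies $u\le2+2n\ln(2n/\delta)$. Hence $c\le2\varepsilon\ln n+O(1)$. Our Theorem 3.1 then requires $\mathcal E=\Omega(n^{1-2\varepsilon^2})$. So [1, Theorem 5.1] fails for $\varepsilon<1/\sqrt2$, fixed $0<\delta<1$ and large $n$.

**Geo-Shuffle.** Here each user adds geometric noise with parameter $\varepsilon_{\rm geo}$ and truncates to $[-c,k+c]$. The following bound limits the privacy boost directly.

**Proposition 7.1.** *For any $n$ and any padding, if Geo-Shuffle is $(\varepsilon,\delta)$-$d_X$-private with $\delta\le\frac12$, then*
$$\varepsilon\ge\varepsilon_{\rm geo}-\frac{\ln(k+1)+5}{k}.$$

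The proof is in Appendix D. For $k=1000$, the domain size of the experiments in [1], shuffling lowers $\varepsilon_{\rm geo}$ by less than $0.012$, however many users take part.

The common difficulty is that the analyses in [1] compare probabilities after discarding unlikely noise values. A likely output of $X$ needs unlikely noise under a distant $X'$, so those values cannot be discarded. Our arguments use distant datasets, and do not refute guarantees restricted to neighboring ones.

## 8 Conclusion and Future Work

For fixed privacy parameters, we determined the error of metric-private summation with a primitive shuffler at every communication budget. Near-central accuracy requires about $(\ln n+\ln\ln n)/\varepsilon$ bits of padding on each side, and this amount already permits pure privacy.

We did not optimize the dependence of the constants on $\varepsilon$, and we make no claim about performance for small populations. Larger message alphabets, user-dependent randomizers and a compromised shuffler are outside our results. The first two might reduce the padding.

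## A Proof of the Lower Bound

We use one external result.

**Theorem A.1** (Kolmogorov–Rogozin [14]). *There is an absolute constant $C_0$ such that independent integer random variables $Y_i$ satisfy*
$$\max_s\mathbb P\Big[\sum_iY_i=s\Big]\le C_0\Big(\sum_i\big(1-\max_y\mathbb P[Y_i=y]\big)\Big)^{-1/2}.$$

Fix a mechanism as in Theorem 3.1, and let $\sigma^2=\mathcal E/n$.

Take two datasets at distance 1, with sums $s$ and $s+1$. The event $A(T)\le s+\frac12$ has probability at least $1-4\mathcal E$ under the first and at most $4\mathcal E$ under the second. Privacy gives
$$\mathcal E\ge\mathcal E_0:=\frac{1-\delta}{4(1+e^\varepsilon)}.$$

Let $f(x)$ be a most likely value of $R(x)$, and let $\pi=\max_x\mathbb P[R(x)\ne f(x)]$.

**Lemma A.2.** $\pi\le C(m/k)^2\sigma^2$.

*Proof.* Let $x$ attain $\pi$, and put $w=\lfloor4\sqrt{\mathcal E}\rfloor+1$. Since $\mathcal E\ge\mathcal E_0$, we have $w\le C\sqrt{\mathcal E}$.

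For each multiple of $w$ in $[0,\lfloor n/2\rfloor k]$, take a dataset in which $\lceil n/2\rceil$ users hold $x$ and the remaining values add up to that multiple. There are at least $nk/(3w)$ such datasets.

To each of them associate the set $\{s:|A(s)-|X||\le2\sqrt{\mathcal E}\}$. These sets are disjoint. By Markov's inequality, each has probability at least $3/4$ under its own dataset.

Let $\alpha$ be the largest point mass of a sum of $\lceil n/2\rceil$ independent copies of $R(x)$. Under each dataset, every value of $T$ has probability at most $\alpha$. Each set therefore has at least $3/(4\alpha)$ elements, and
$$\frac{nk}{4w\alpha}\le nm+1\le2nm.$$
So $\alpha\ge k/(8mw)$. Theorem A.1 gives $\alpha\le C_0(n\pi/2)^{-1/2}$, and the claim follows. ∎

For a block of inputs $z\in\{0,\dots,k\}^t$, write $|z|=\sum_iz_i$, $f(z)=\sum_if(z_i)$ and $T(z)=\sum_iR(z_i)$.

**Lemma A.3.** *Suppose $t\le n$ and $t\pi\le\frac12$. Fix a block $z$ of size $t$ and a set $\mathcal Y$ of integers. For each $y\in\mathcal Y$, let $z^y$ be a block of size $t$ with $f(z^y)=y$. Then*
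$$\sum_{y\in\mathcal Y}\mathbb P[T(z)=y]\,\big(|z^y|-|z|\big)^2\le16\,t\sigma^2 .$$

*Proof.* Form $\lfloor n/t\rfloor\ge n/(2t)$ blocks of users, and give any remaining users the value 0. Choose the input of each block independently, as follows. With probability $\frac12$, use $z$. Otherwise, draw $y$ from the law of $T(z)$, and use $z^y$ if $y\in\mathcal Y$ and $z$ if not.

Reveal the sum of the reports of every block. This can only help the analyst. The blocks remain independent given these sums, so $\mathcal E$ is at least $\lfloor n/t\rfloor$ times the Bayes error for the input total of one block.

Fix $y\in\mathcal Y$, and note that $\mathbb P[T(z^y)=y]\ge1-t\pi\ge\frac12$. The observation $y$ can arise from the first branch, with total $|z|$. It can also arise from the second branch with draw $y$, with total $|z^y|$. These two disjoint events each have probability at least $\frac14\mathbb P[T(z)=y]$.

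For any guess, the two squared errors add up to at least $\frac12(|z^y|-|z|)^2$. The Bayes error is therefore at least one eighth of the sum in the statement. ∎

### A.1 Proof of Theorem 3.1(a)

If $\pi>\frac12$, the claim follows from Lemma A.2. Otherwise, by the pigeonhole principle, two inputs at distance at least $\lfloor k/(m+1)\rfloor\ge k/(4m)$ have the same image under $f$. Lemma A.3 with $t=1$ gives $\frac12(k/4m)^2\le16\sigma^2$. ∎

### A.2 Proof of Theorem 3.1(b)

Put $H=h+1$. Since $\mathcal E\ge\mathcal E_0$, it suffices to derive a contradiction from
$$\nu:=\mathcal E/D<\kappa He^{-\varepsilon h/2}$$
for a sufficiently small $\kappa$. The constants $C$ below do not depend on $\kappa$.

We have $\sigma^2\le\nu$ and $H^3\nu\le C\kappa$. Also $H/D\le H\nu/\mathcal E_0\le C\kappa$. Since $m/k\le H$, Lemma A.2 gives $\pi\le CH^2\sigma^2$. For small $\kappa$, Lemma A.3 therefore applies to every block size $t\le22H$.

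**Step 1: the encoding is injective.** For blocks $z,z'$ of size two, $f(z)=f(z')$ implies $|z|=|z'|$. Otherwise Lemma A.3 would give $\frac12\le32\sigma^2\le C\kappa$.

In particular $f$ is injective, so its range $F$ omits exactly $h$ points of $\{0,\dots,m\}$. Complementing all bits if necessary, we may assume $\min F\le h/2$.

Let $x_0$ satisfy $f(x_0)=\min F$, and let $x_1$ be an input with $|x_1-x_0|=1$. Put
$$b=f(x_1)-f(x_0)\ge1,\qquad v=\max_{i\in\{0,1\}}\mathbb E\big[(R(x_i)-f(x_i))^2\big].$$

**Step 2: the variance is small.** We claim that $v\le64\sigma^2$ if $b=1$, and that $v\le CH^4\sigma^2$ in all cases.

*Case $k\le10H$.* Here $m\le11H$, so $v\le m^2\pi\le CH^4\sigma^2$.

Suppose $b=1$, and let $z$ consist of $m$ copies of $x_0$ and $m$ copies of $x_1$. For $|j|\le m$ and $y=f(z)+j$, let $z^y$ have $m-j$ copies of $x_0$ and $m+j$ copies of $x_1$. Then $f(z^y)=y$ and $(|z^y|-|z|)^2=j^2$.

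For $j\ne0$, consider the events in which one user holding $x_i$ deviates by $j$ and nobody else deviates. These are disjoint, so
$$\mathbb P[T(z)=f(z)+j]\ge\frac m2\,\mathbb P[R(x_i)=f(x_i)+j].$$
Lemma A.3 gives $mv/2\le32m\sigma^2$.

*Case $k>10H$.* Let $\psi=f^{-1}$ on $F$. By Step 1, whenever $y,y+j\in F$, the difference $\psi(y+j)-\psi(y)$ depends only on $j$. Call it $\Delta(j)$.

For $0\le j\le h$, there are $m-j>3h$ integers $y$ with $0\le y\le m-j-1$. At most $3h$ of them fail to have $y,\,y+j,\,y+j+1\in F$. Hence $\Delta(j+1)=\Delta(j)+\Delta(1)$, and $\Delta(j)=j\Delta(1)$ for $j\le h+1$.

Consecutive elements of $F$ differ by at most $h+1$, so $\psi$ is affine with integer slope. Its range is $\{0,\dots,k\}$, so the slope is $\pm1$. Thus $F$ is an interval and $b=1$.

Take $x^*=\lfloor k/2\rfloor$ and $z=(x_i,x^*)$. The point $f(x^*)$ is at distance at least $h$ from both ends of $F$, and every $y'\in\{0,\dots,m\}$ is within distance $h$ of $F$. So $y=y'+f(x^*)$ lies in $F+F$, and equals $f(z^y)$ for some pair $z^y$.

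Since $f$ has slope $\pm1$, we have $(|z^y|-|z|)^2=(y'-f(x_i))^2$. Moreover $\mathbb P[T(z)=y]\ge\frac12\mathbb P[R(x_i)=y']$. Lemma A.3 gives $v/2\le32\sigma^2$, which proves the claim.

**Step 3: privacy is violated.** Let all users hold $x_1$ in $X'$. Obtain $X$ by changing $D$ of them to $x_0$. Put $\tau=2nv/(1-\delta)$, and consider the event
$$O=\{\,nf(x_1)-T\ge Db-\tau\,\}.$$

Deviations are integers, so under $X$ their absolute values have total expectation at most $nv$. Markov's inequality gives $\mathbb P_X[O]\ge(1+\delta)/2$. By privacy,
$$\mathbb P_{X'}[O]\ge e^{-\varepsilon D}(1-\delta)/2.$$

Under $X'$, the variable $nf(x_1)-T$ is a sum of $n$ independent copies of the integer variable $J=f(x_1)-R(x_1)$. We have $\mathbb EJ^2\le v$ and $J\le L:=h/2+b$. For $\theta>0$, the function $j\mapsto e^{\theta j}/j^2$ is convex on $[1,L]$, so
$$\mathbb Ee^{\theta J}\le1+v\max_{1\le j\le L}\frac{e^{\theta j}}{j^2}\le1+v\Big(e^\theta+\frac{e^{\theta L}}{L^2}\Big).$$

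Choose $\theta=(\varepsilon+1/H)/b$. Then $\theta\le\varepsilon+1$ and $\theta L\le\varepsilon h/(2b)+\varepsilon+1$. Also $L\ge H/2$. The Chernoff bound yields
$$\mathbb P_{X'}[O]\le\exp\Big(-\varepsilon D-\frac DH+Cnv\Big(1+\frac{e^{\varepsilon h/(2b)}}{H^2}\Big)\Big).$$

Comparing the two bounds on $\mathbb P_{X'}[O]$ and multiplying by $H/D$, we obtain
$$1\le\frac{CH}{D}+C\,\frac{nv}{D}\Big(H+\frac{e^{\varepsilon h/(2b)}}{H}\Big).$$

The first term is at most $C\kappa$. For the second, recall that $n\sigma^2/D=\nu$ and apply Step 2.

- If $b=1$, then $nv/D\le64\kappa He^{-\varepsilon h/2}$, and the term is at most $C\kappa(H^2e^{-\varepsilon h/2}+1)\le C\kappa$.
- If $b\ge2$, then $nv/D\le C\kappa H^5e^{-\varepsilon h/2}$, and the term is at most $C\kappa H^6e^{-\varepsilon h/4}\le C\kappa$.

Hence $1\le C\kappa$, which is false for small $\kappa$. ∎

## B Analysis of Edge-Shuffle

Let $\eta=8q^c/c$. Call a distribution $W$ on $\mathbb Z$ *good* if
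$$(g*W)(t)\le e^\varepsilon(g*W)(t+1)+\eta\,W(t-c)\qquad\text{for all }t.\tag{2}$$
This condition is linear and translation invariant. It is therefore preserved under mixtures, and under convolution with any distribution.

We will use $n'\ge a\ge c^2$ and $g(j)\le\gamma_jq^j$.

**Lemma B.1.** *The distribution $W=g^{*(n'-1)}$ is good.*

*Proof.* Let $G(z)=\sum_jg(j)z^j$. For $j<c$ we have $(j+1)g(j+1)=q(j+r)g(j)$. Hence
$$(1-qz)G'(z)=qr\,G(z)-q(c+r)g(c)z^c .$$
Multiply by $n'G^{n'-1}$ and use $n'r=1$:
$$(1-qz)\big(G^{n'}\big)'=q\,G^{n'}-qn'(c+r)g(c)\,z^c\,G^{n'-1}.$$
Write $w=g*W$. Comparing the coefficients of $z^t$, for $t\ge0$, gives
$$w(t)-e^\varepsilon w(t+1)=\frac{c+r}{t+1}\,n'g(c)\,W(t-c).$$
The right side vanishes unless $t\ge c$, in which case $(c+r)/(t+1)\le1$. Moreover,
$$n'g(c)\le\frac{q^c}{c}\prod_{i=1}^{c-1}\Big(1+\frac ri\Big)\le\frac{q^c}{c}\,e^{rc}\le\eta .$$
For $t<0$, the left side of (2) is zero. ∎

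**Lemma B.2.** *The distribution $W=\mathrm{Bin}(a,\frac12)$ is good.*

*Proof.* We first show that, for all $s$ and all $0\le\ell\le c$,
$$W(s)-e^\varepsilon W(s+1)\le\frac{4q^\ell}{\ell+1}\,W(s-\ell).\tag{3}$$

Assume that the left side is positive. Then $0\le s\le a$, and the left side equals $(1-u)W(s)$, where $u=e^\varepsilon(a-s)/(s+1)\in[0,1)$. In particular $s+1>a/2$.

For $1\le i\le c$ we have $s+1-i\ge a/2-c\ge(e^\varepsilon+1)c^2$. Therefore
$$e^\varepsilon\,\frac{W(s-i+1)}{W(s-i)}=e^\varepsilon\,\frac{a-s+i}{s+1-i}=u+\frac{(u+e^\varepsilon)\,i}{s+1-i}\le u+\frac1c .$$
Multiplying these bounds gives $W(s)\le q^\ell(u+1/c)^\ell\,W(s-\ell)$.

Put $y=(u+1/c)/(1+1/c)\in[0,1]$. Then
$$(1-u)(u+1/c)^\ell=(1+1/c)^{\ell+1}(1-y)y^\ell\le\frac4{\ell+1},$$
which proves (3).

Now apply (3) with $s=t-j$ and $\ell=c-j$, and average over $j\sim g$. Since $\gamma_j\le r$ for $j\ge1$,
$$(g*W)(t)-e^\varepsilon(g*W)(t+1)\le4q^c\,W(t-c)\sum_{j=0}^c\frac{\gamma_j}{c-j+1}\le4q^c\Big(\frac1{c+1}+rc\Big)W(t-c).$$
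As $rc\le1/c$, this is at most $\eta\,W(t-c)$. ∎

### B.1 Privacy

Fix one user, and let $W$ be the law of the sum of the other users' values $Y$. We claim that $W$ is good.

Condition on the modes of those $n-1$ users. If fewer than $a$ are in edge mode, at least $n'$ are regular. Their variables $Z$ then provide a convolution factor $g^{*(n'-1)}$, and Lemma B.1 applies.

Otherwise, condition also on the signs. Each term $-\xi\beta$ is uniform on two consecutive integers. So a translate of $\mathrm{Bin}(a,\frac12)$ is a convolution factor, and Lemma B.2 applies. Averaging proves the claim.

For the fixed user with input $x\ge1$, let $P_x$ and $Q_x$ be the laws of $Y$ in regular and edge mode. Let $L_x$ be the law of $x+c-Z'$. Averaging (2) over $Z'$ gives the pointwise inequality
$$(P_x-e^\varepsilon P_{x-1})*W\le\eta\,L_x*W.\tag{4}$$

The edge mode depends on $x$ only through $U$, so $Q_{x-1}\ge e^{-\varepsilon/2}Q_x$. Also $\mathbb P[U=x]\ge\mathbb P[N=0]=1/(2\mu+1)$. The event $\{U=x,\ \xi=1,\ \beta=0\}$ therefore shows that $Q_x\ge L_x/(8(2\mu+1))$. Hence
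$$p\,(e^\varepsilon Q_{x-1}-Q_x)\ge\frac p\mu\,Q_x\ge\frac{p}{8\mu(2\mu+1)}\,L_x=\eta L_x.\tag{5}$$

Combining (4) and (5), we get
$$\big((1-p)P_x+pQ_x\big)*W\le e^\varepsilon\big((1-p)P_{x-1}+pQ_{x-1}\big)*W.$$
This is the privacy inequality for decreasing one input by 1.

The randomizer is invariant under the reflection $x\mapsto k-x$, $Y\mapsto k-Y$. The same inequality thus holds for increasing one input by 1. Chaining unit changes proves pure $d_X$-privacy.

### B.2 Utility

The regular mode is unbiased by symmetry. In edge mode, $\mathbb E[Y\mid U]=U+B\,\mathbb E[\xi\mid U]=\varphi(U)$, so it is unbiased by (1). The error is therefore the sum of the users' variances.

Conditioning a nonnegative variable on being at most $c$ does not increase its second moment. So $\mathbb EZ^2\le(rq+r^2q^2)/(1-q)^2$, and the regular mode contributes at most
$$nr(1+r)V\le\frac{n}{n'-1}\,V.$$

In edge mode, $|Y-x|\le|N|+c$, and $\mathbb EN^2=2\mu(\mu+1)\le c^2$. This mode contributes at most $4npc^2=256\mu(2\mu+1)ncq^c$. Theorem 4.1 follows. ∎

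## C The Mechanism for a Bounded Radius

Fix a positive integer $t_0$ with $q^{t_0}\le\delta/4$. Put
$$c=\lfloor h/2\rfloor-t_0,\qquad\lambda=\ln(4/\delta),\qquad p=\frac{4Dq^c}{cn}.$$
Let $\Gamma$ satisfy $\mathbb P[\Gamma=t]\propto q^t$ on $\{0,\dots,c+t_0\}$.

Each user independently adds one of five kinds of noise: $+\Gamma$ or $-\Gamma$, with probability $\lambda/n$ each; $+c$ or $-c$, with probability $p$ each; and 0 otherwise. The user shifts the result by $c+t_0$ and sends it in unary, which takes at most $k+h$ bits.

We choose $n_0$ and $h_0$ so that $c\ge4$, $e^{\varepsilon c}\ge16/\delta$ and $8(\lambda/n+p)\le\delta/4$. After the shifts are subtracted, the error is
$$2\lambda\,\mathbb E\Gamma^2+2npc^2=O(1+Dhe^{-\varepsilon h/2}).$$

For privacy, describe an outcome by the number of users of each kind and the ordered lists of values of $\Gamma$. Let $K$ count the users adding $+c$, and $K_0$ those adding 0. Call the outcome *typical* if:

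- some user is of kind $+\Gamma$;
- the first such value is at most $t_0$;
- $K\le4np/\delta$;
- $K_0\ge3n/4$.

Each condition fails with probability at most $\delta/4$, the last two by Markov's inequality.

Let $0\le d\le D$, and write $d=jc+d_0$ with $0\le d_0<c$. Given a typical outcome, increase the first $+\Gamma$ value by $d_0$, and replace $(K,K_0)$ by $(K+j,K_0-j)$. This map is injective and increases the total noise by $d$.

Since $j\le D/c\le n/4$, the multinomial formula shows that the map multiplies the probability of the outcome by at least
$$q^{d_0}\Big(\frac{(K_0-j)\,p}{K+j}\Big)^j\ge q^{d_0}\Big(\frac{np/2}{4np/\delta+D/c}\Big)^j=q^{d_0}\Big(\frac8\delta+\frac{e^{\varepsilon c}}2\Big)^{-j}\ge e^{-\varepsilon d}.$$

So the total noise $\Lambda$ satisfies $\mathbb P[\Lambda\in O]\le e^{\varepsilon d}\,\mathbb P[\Lambda-d\in O]+\delta$ for every set $O$. By symmetry, the same holds with $\Lambda+d$. The sums of two datasets differ by at most their distance, so the mechanism is private within radius $D$. This proves Theorem 6.1. ∎

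## D Proof of Proposition 7.1

We may assume $\theta:=\varepsilon_{\rm geo}-1/k>0$, since otherwise the claim is trivial. Let $X=(0,\dots,0)$ and $X'=(k,\dots,k)$. Let $O$ be the event that the sum of the truncated noisy values is at most $2n/\varepsilon_{\rm geo}$. Write $N^+$ and $N^-$ for the positive and negative parts of a user's noise.

Under $X$, each value is at most $N^+$, whose mean is $1/(2\sinh\varepsilon_{\rm geo})\le1/(2\varepsilon_{\rm geo})$. Hence $\mathbb P_X[O]\ge3/4$, and privacy gives $\mathbb P_{X'}[O]\ge e^{-\varepsilon nk}/4$.

Under $X'$, each value is at least $k-N^-$, and
$$\mathbb Ee^{\theta N^-}\le\sum_{j\ge0}e^{-j/k}\le k+1.$$
The Chernoff bound gives $\mathbb P_{X'}[O]\le\big(e^2(k+1)e^{-\theta k}\big)^n$. Comparing the two bounds,
$$\varepsilon k\ge\varepsilon_{\rm geo}k-3-\ln(k+1)-\frac{\ln4}{n}\ge\varepsilon_{\rm geo}k-\ln(k+1)-5.\qquad∎$$
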